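# Chaos at Every Small Learning Rate in Feedforward Neural Networks with Group Lasso Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cai, Chang and Zurada studied cyclic backpropagation with a smoothed Group Lasso penalty. They proved convergence for decreasing learning rates, assuming that the stationary points are isolated, and asked what can be guaranteed for a constant rate. We show that no convergence theorem of this kind holds for all training sets, even with one hidden layer of tanh neurons. There is a fixed finite training set on which the method is chaotic for every sufficiently small constant learning rate. From an open set of initial weights, the network outputs oscillate forever with an amplitude that does not shrink with the rate. This follows from two universality theorems. First, every compact real algebraic set defined over the rationals occurs as an isolated set of local minimizers. Second, on a suitable manifold of minimizers, the order of the samples alone makes training follow any prescribed vector field to any prescribed accuracy. Replacing each group norm $\|\mathbf z\|$ by $(\|\mathbf z\|^2+\alpha^2)^{1/2}$ removes both effects on every training set.

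*Keywords:* Chaos; Constant learning rate; Cyclic learning; Feedforward neural networks; Group Lasso; Universality.

## 1. Introduction

A standard way to choose the size of a hidden layer is to start with many neurons and let a penalty remove some of them. The Group Lasso [22] does this by charging each neuron the Euclidean norm of its weight vector. Wang, Cai, Chang and Zurada [20] analyzed this method for cyclic learning, in which the samples are presented in a fixed order. Their strong convergence theorem requires decreasing learning rates and isolated stationary points. They close with the problem of constant learning rates in multilayer networks, noting that the analysis in [21] allows no hidden layer.

With a constant rate $\eta$, the weights generally keep moving within each cycle. The natural hope is that the weights at the start of each cycle converge, as they do for linear networks [13]. A weaker hope is that they eventually stay in a ball whose radius tends to zero with $\eta$. For smooth nonconvex problems, approximate stationarity is known [19]. For rates of order $m^{-\tau}$ with $\frac12<\tau\le1$, convergence of bounded iterates follows from the Kurdyka–Łojasiewicz inequality [11].

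The closest examples of nonconvergence use a rate that is large relative to a fine scale of the objective [9], a specially built nonsmooth function [15], or random sampling from a nonsmooth objective [10]. Training is also known to drift along manifolds of minimizers [5, 12]. Such manifolds are typical of wide networks without a penalty [8], but a penalty is expected to destroy them. For example, weight decay is conjectured in [6] to make the stationary points of nonlinear networks nondegenerate.

The main contributions of this paper are the following.

1) *The sets of local minimizers of Group Lasso tanh networks are universal.*

They include all compact real algebraic sets defined over $\mathbb Q$. These sets do not come from symmetries, since different points give different outputs on the training inputs.

2) *The order of the samples can program the training process.*

For any compact family of inward-pointing vector fields on a ball, there is one training set on which cyclic learning approximately follows whichever field the order selects.

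3) *Both forms of convergence with a constant learning rate fail.*

One training set gives nonconvergence and positive topological entropy for all small constant rates. On the same set, and from an open set of initial weights, small nonincreasing rates give convergence exactly when they are square summable.

4) *A strictly convex smoothing excludes this behavior.*

This complementary result holds for every training set and follows from Ax's theorem [2].

Several ingredients have earlier sources. The second-order expansion of a training cycle appears in [3, 18], and the use of sample order to steer training was demonstrated experimentally in [16]. Producing motion by commutators is classical in control theory. Universality theorems are known for competing species [17] and for learning in games [1], and algebraic universality is known for exact fitting by ReLU networks [4]. The main new step is the exact construction of a manifold of minimizers for a penalized tanh network, in Lemmas 4.1–4.5.

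Section 2 describes the algorithm, Section 3 states the results, and Section 4 proves them. Section 5 discusses their scope.

## 2. Algorithm Description

Consider a network with $p$ inputs, $n$ hidden tanh neurons and one linear output. These are the activations used in the regression experiments of [20]. With weights $\mathbf w=(\mathbf u,\mathbf v_1,\dots,\mathbf v_n)$, the output and the penalty are

$$
f_{\mathbf w}(\mathbf x)=\sum_{i=1}^n u_i\tanh(\mathbf v_i\cdot\mathbf x),\qquad
R(\mathbf w)=\|\mathbf u\|+\sum_{i=1}^n\|\mathbf v_i\|. \tag{1}
$$

A training set is a finite list $(\mathbf x^j,y^j)_{j=0}^{J-1}$, with repetitions allowed. For $\lambda>0$, put

$$
E_j(\mathbf w)=\tfrac12\big(f_{\mathbf w}(\mathbf x^j)-y^j\big)^2+\lambda R(\mathbf w),\qquad E=\sum_{j=0}^{J-1}E_j. \tag{2}
$$

This is the error function of [20], with constant factors absorbed in $\lambda$. Its smoothed terms $E_j^\alpha$ are obtained by replacing each norm in $R$ by

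$$
h(\mathbf z,\alpha)=\begin{cases}\|\mathbf z\|,&\|\mathbf z\|\ge\alpha,\\[2pt] \dfrac{\|\mathbf z\|^2}{2\alpha}+\dfrac\alpha2,&\|\mathbf z\|<\alpha.\end{cases}
$$

Cyclic learning is the iteration

$$
\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_j^{\alpha_m}(\mathbf w^{mJ+j}),\qquad 0\le j<J,\quad m\ge0. \tag{3}
$$

We write $\mathbf w_m=\mathbf w^{mJ}$ and call the sequence $(\mathbf w_m)$ a *run*. The map $\mathbf w_m\mapsto\mathbf w_{m+1}$ is the *cycle map*. The *output vector* of $\mathbf w$ is $(f_{\mathbf w}(\mathbf x^j))_j$.

## 3. Main Results

Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$. The coefficient $\lambda>0$ is arbitrary and fixed.

**Definition 3.1.** *A valley of $E$ is an analytic embedding $\iota$ of a neighborhood of $\mathbb B$ into weight space whose image has the following properties.*

*(V1) All group norms in (1) exceed $1$.*

*(V2) The gradient of $E$ vanishes, and its Hessian is positive definite on the normal space.*

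*(V3) Distinct points have distinct output vectors.*

*For $\mathbf w$ near the valley, its position is the parameter $\mathbf s$ for which $\iota(\mathbf s)$ is nearest to $\mathbf w$.*

By (V2), every point of a valley is a local minimizer. We use two assumptions.

(B1) The learning rates are positive and nonincreasing. Constant rates are allowed.

(B2) The smoothing parameters satisfy $0\le\alpha_m\le1$.

Assumption (B2) covers the schedule of [20] and the unsmoothed method. By (V1), the smoothing has no effect near a valley.

**Theorem 3.1.** *(**Universality of Minimizers**) Let $Z$ be a nonempty real algebraic set defined over $\mathbb Q$ and contained in the interior of $\mathbb B$. There are a network, a training set and an analytic embedding $\iota$ satisfying (V1) and (V3) such that $\iota(Z)$ consists of local minimizers of $E$. Some neighborhood of $\iota(Z)$ contains no other stationary point.*

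**Theorem 3.2.** *(**Universality of Training**) Let $\varepsilon>0$. Let $\mathcal Y$ be a compact subset of $C(\mathbb B,\mathbb R^k)$ such that $Y(\mathbf s)\cdot\mathbf s\le-2\varepsilon$ whenever $Y\in\mathcal Y$ and $\|\mathbf s\|=1$. There are a network, a training set with a valley $\iota$, a neighborhood $\mathcal O$ of $\iota(\frac12\mathbb B)$, and constants $c_0,\bar\eta>0$ with the following property.*

*For each $Y\in\mathcal Y$, the samples can be ordered so that every run satisfying (B1), (B2), $\eta_0\le\bar\eta$ and $\mathbf w_0\in\mathcal O$ stays within $\varepsilon$ of $\iota(\mathbb B)$, and its positions $\mathbf s_m\in\mathbb B$ satisfy*

$$
\mathbf s_{m+1}=\mathbf s_m+c_0\eta_m^2\big(Y(\mathbf s_m)+\mathbf r_m\big)+\mathbf e_m,\qquad
\|\mathbf r_m\|\le\varepsilon,\quad\sum_m\|\mathbf e_m\|\le\varepsilon. \tag{4}
$$

**Theorem 3.3.** *(**Nonconvergence and Chaos**) There are a network, an ordered training set, a nonempty open set $\mathcal O'$ of weights, and constants $\bar\eta,\delta,c_1>0$ such that the following statements hold under (B1), (B2) and $\eta_0\le\bar\eta$.*

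*(i) Every run starting in $\mathcal O'$ is bounded. It converges if and only if $\sum\eta_m^2<\infty$. If $\sum\eta_m^2=\infty$, its output vectors have two accumulation points at distance at least $\delta$.*

*(ii) If $\eta_m\equiv\eta$, the cycle map has topological entropy at least $c_1\eta^2$ on a compact forward-invariant set.*

*For a constant rate $\eta$, both statements remain true when all inputs and targets are perturbed by at most $\eta^2$.*

**Theorem 3.4.** *(**Strictly Convex Smoothing**) Fix $\alpha>0$, and use $(\|\mathbf z\|^2+\alpha^2)^{1/2}$ for each group penalty in (2) and (3). For every training set, all stationary points are isolated. For every bounded set of initial weights and every $\varepsilon>0$, there is $\bar\eta>0$ such that each run from that set with $0<\eta_m\le\bar\eta$ and $\sum\eta_m=\infty$ eventually stays within $\varepsilon$ of one stationary point.*

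**Remark:** Assumption (A1) of [20] asks for a bounded output activation. The runs in Theorems 3.2 and 3.3 are uniformly bounded, so they are unchanged if the linear output is replaced by a smooth saturating function that equals the identity on a large interval. The examples then satisfy the regularity and boundedness assumptions (A1) and (A4) of [20]. The unperturbed examples violate its isolation assumption (A3), which is therefore a real restriction for tanh neurons. For each fixed small rate, the failure occurs on an open set of training sets. Discarding a null set of data thus cannot give a locally uniform threshold for safe learning rates.

## 4. Proofs

We first construct a manifold of stationary points for a reduced model, whose loss is a positive definite quadratic function of neuron features. We then realize this model by a network and make the manifold attracting. Finally, we add samples that leave the manifold intact but produce a drift along it.

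For $\rho>0$, put $T=e^{2\rho}$ and define

$$
\mathbf H(T)=\big(\tanh l\rho-l\tanh\rho\big)_{l=2,3,4},\qquad D(T)=(T^2+1)(T^3+1)(T^4+1).
$$

Let $\mathbf P=(P_2,P_3,P_4)=D\mathbf H$ and $\mathbf C=\mathbf P\times\mathbf P'$. Since $\tanh l\rho=(T^l-1)/(T^l+1)$, the entries of $\mathbf P$ are integer polynomials of degree at most $9$.

**Lemma 4.1.** *(i) The vectors $\mathbf P(T)$ and $\mathbf P'(T)$ are independent for all complex $T\ne\pm1$. There are $\mathbf A,\mathbf B\in\mathbb Q(T)^3$, with poles only at $0,\pm1,\infty$, such that*

$$
\mathbf A\cdot\mathbf P=D^2,\quad\mathbf A\cdot\mathbf P'=DD',\qquad
\mathbf B\cdot\mathbf P=0,\quad\mathbf B\cdot\mathbf P'=\frac1{2T}. \tag{5}
$$

*(ii) The polynomial $(\tau-\tilde\tau)^2$ is a rational linear combination of the polynomials $\mathbf C(c\tau)\cdot\mathbf P(c\tilde\tau)$, $c=3,\dots,29$.*

*Proof.* We have $P_2=(1-T)^3(T^4+1)(T^2-T+1)$ and $P_3=2(1-T)^3(T^4+1)(T^2+1)$. Hence

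$$
P_2P_3'-P_2'P_3=2(1-T)^6(T^4+1)^2(1-T^2).
$$

At a root of $T^4+1$, the polynomial $P_3$ has a simple zero and $P_4=-2(T^2+1)(T^3+1)\ne0$. This proves independence. The $2\times2$ minors of the matrix with rows $\mathbf P,\mathbf P'$ therefore generate the unit ideal of $\mathbb Q[T,(1-T^2)^{-1}]$. The matrix has a right inverse over this ring, which gives (5).

Modulo $T^3$,

$$
\mathbf H=(1-4T+6T^2,\ 2-6T+6T^2,\ 3-8T+8T^2).
$$

The coefficient matrix has determinant $4$. The same is true for $\mathbf P$, since $D(0)=1$. Thus $\det[\mathbf P(c\tau),\mathbf P'(c\tau),\mathbf P(c\tilde\tau)]$ is a polynomial in $c$ of degree at most $26$ whose $c^2$ coefficient is $4(\tau-\tilde\tau)^2$. Interpolation at $27$ values proves (ii). □

The residuals that hold the neurons in equilibrium must be produced by those same neurons. We therefore need one finite-dimensional function space that contains both the features and the required residuals.

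For $r=1,\dots,5$, let

$$
\tau_r(t)=\frac{t+3r}{t+3r+1}.
$$

Call the functions $c\tau_r$ and $c/\tau_r$, $c=3,\dots,29$, the *$r$-gains*. They exceed $1$ for $t>0$. Let $\Omega_r$ be the set of points at which some $r$-gain equals $0$, $\pm1$ or $\infty$. It is a finite set of rationals in $[-3r-\frac32,-3r+\frac12]$, so the five sets are disjoint. Put $\Omega=\bigcup_r\Omega_r$, $\Pi(t)=\prod_{\sigma\in\Omega}(t-\sigma)$, and

$$
\mathcal L_l=\{G/\Pi^l:\ G\in\mathbb Q[t],\ \deg G\le l|\Omega|\}.
$$

Products of elements of $\mathcal L_l$ and $\mathcal L_{l'}$ span $\mathcal L_{l+l'}$.

The compositions of $D,\mathbf P,\mathbf A,\mathbf B,\mathbf C$ with an $r$-gain have poles only in $\Omega_r$. Let $L$ be any even integer so large that all their entries lie in $\mathcal L_{L-2}$. A *monomial* is a function $\prod_{\sigma\in\Omega}(t-\sigma)^{e_\sigma}$ with integer exponents satisfying $\sum e_\sigma=0$ and $|e_\sigma|\le L$. It is an *$r$-monomial* if also $|e_\sigma|\le2$ on $\Omega_r$. For every $r$-monomial $\nu$ and $r$-gain $T$,

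$$
\nu^{\pm1}\text{ times any entry of }D(T),\mathbf P(T),\mathbf A(T),\mathbf B(T),\mathbf C(T)\text{ lies in }\mathcal L_L. \tag{6}
$$

Let $\mathcal U$ be the set of functions $(t-\sigma')/(t-\sigma)$ with $\sigma,\sigma'\in\Omega$. It contains $1$. We regard elements of $\mathcal L_L\otimes\mathcal L_L$ as functions of $(t,\tilde t)$, and denote by $\mathcal N_1$ the subspace vanishing to second order on $t=\tilde t$.

**Lemma 4.2.** *(i) The set $\mathcal U$ spans $\mathcal L_1$, and its squares span $\mathcal L_2$.*

*(ii) Every element of $\mathcal N_1$ is a rational linear combination of functions*

$$
g(t)\,\nu(\tilde t)\,\big(\tau_r(t)-\tau_r(\tilde t)\big)^2, \tag{7}
$$

*where $g$ and $\nu$ are $r$-monomials.*

*Proof.* For fixed $\sigma$, the set $\mathcal U$ contains $1+d/(t-\sigma)$ for at least three values of $d$. Partial fractions and the Vandermonde determinant give (i).

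For (ii), let $\mathcal L'=\{G/\Pi^L:\deg G\le L|\Omega|-2\}$. Polynomial division gives

$$
\mathcal N_1=(t-\tilde t)^2\,\mathcal L'\otimes\mathcal L'. \tag{8}
$$

The functions $(t-\sigma')^{l-2}(t-\sigma)^{-l}$, with $\sigma\ne\sigma'$ and $1\le l\le L$, span $\mathcal L'$. Indeed, those with $l\ge2$ remove all multiple poles. What remains has simple poles with residues summing to zero, and is spanned by those with $l=1$.

Take two of these functions, $b_1$ and $b_2$. Together they involve at most four points of $\Omega$, so they avoid some $\Omega_r$. Then $g=(t+3r+1)^2b_1$ and $\nu=(t+3r+1)^2b_2$ are $r$-monomials. For this choice, (7) equals $(t-\tilde t)^2b_1(t)b_2(\tilde t)$. □

We now pass to several variables. Let $\mathbf t=(t_i)_{i\in I}$ consist of $t_0,\dots,t_k$ and one extra variable $t_{ab}$ for each $0\le a<b\le k$. Put $\mathcal F=\mathcal L_L^{\otimes I}$. Let $\mathcal N\subset\mathcal F\otimes\mathcal F$ be the sum over $i\in I$ of the subspaces with factor $\mathcal N_1$ in $(t_i,\tilde t_i)$ and factor $\mathcal L_L\otimes\mathcal L_L$ in every other pair of variables. Define

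$$
\psi(t)=\sum_{\chi\in\mathcal U}\chi(t)^2,\qquad\Psi(\mathbf t)=\prod_{i\in I}\psi(t_i).
$$

Let $\mathcal Z_l$ be the list of all products $\prod_{i\in I}\prod_{a=1}^l\chi_{ia}(t_i)$ with $\chi_{ia}\in\mathcal U$, counted with repetition. Then $\sum_{z\in\mathcal Z_l}z^2=\Psi^l$. By Lemma 4.2(i), $\mathcal Z_L$ spans $\mathcal F$ and its squares span $\mathcal L_{2L}^{\otimes I}$. Its members are products of monomials, so their reciprocals also lie in $\mathcal F$. Moreover,

$$
\Psi^{L/2}\otimes\Psi^{L/2}-\sum_{z\in\mathcal Z_L}z\otimes z\in\mathcal N. \tag{9}
$$

In one variable, this difference is symmetric and vanishes on the diagonal, so it lies in $\mathcal N_1$. The general case follows by replacing the factors one at a time.

Choose a rational $t_*>0$ with $\psi'(t_*)\ne0$, and consider the equations

$$
2t_{ab}=t_a+t_b\quad(a<b),\qquad\Psi(\mathbf t)=\Psi(t_*,\dots,t_*). \tag{10}
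$$

After eliminating the $t_{ab}$, the derivative of $\log\Psi$ in $t_0$ at the base point is $(1+k/2)\psi'(t_*)/\psi(t_*)\ne0$. The nearby solutions therefore form an analytic manifold $S$ with coordinates $t_1,\dots,t_k$ and with all $t_i>0$. We use the coordinates $s_i=(\tau_2(t_i)-\tau_2(t_*))/r_*$, where $r_*$ is a positive rational so small that their range contains $2\mathbb B$. Neither $S$ nor these coordinates depend on $L$.

A *type* $\gamma$ consists of two functions $\nu_\gamma,T_\gamma$ of $\mathbf t$ and a rational multiplicity $q_\gamma\ge1$. It determines

$$
u_\gamma=\nu_\gamma D(T_\gamma),\qquad\rho_\gamma=\tfrac12\log T_\gamma,\qquad
\boldsymbol\varphi_\gamma=u_\gamma\mathbf H(T_\gamma)=\nu_\gamma\mathbf P(T_\gamma).
$$

We use the following finite list.

* *Moving types.* For every $i\in I$, every $r$, every $r$-gain $T$, every $r$-monomial $\nu$, every product $\chi$ of one monomial in each other variable, and each $b\in\{1,2\}$, take $T_\gamma=T(t_i)$, $\nu_\gamma=b\nu(t_i)\chi$ and $q_\gamma=1$.
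* *Balancing types.* Write the sum of $u_\gamma^2$ over the moving types as $\sum_{z\in\mathcal Z_L}c_zz^2$, with $c_z\in\mathbb Q$. Choose an integer $M_0\ge1+\max c_z$. For each $z\in\mathcal Z_L$, take $T_\gamma=2$, $u_\gamma=z$ and $q_\gamma=M_0-c_z$.
* *Metric types.* For each $z\in\mathcal Z_1$, take $T_\gamma=2$, $u_\gamma=z$ and $q_\gamma=M$. The positive integer $M$ will be chosen later.

On $S$, all $u_\gamma$ and $\rho_\gamma$ are positive, and

$$
\sum_\gamma q_\gamma u_\gamma^2=M_0\Psi^L+M\Psi=:a_*^2 \tag{11}
$$

is constant, with $a_*\ge1$. Let $\boldsymbol\varphi$ be the vector formed by all $\boldsymbol\varphi_\gamma$. Its entries lie in $\mathcal F$ and span it.

**Lemma 4.3.** *For every rational $\Theta$, there are $\mathbf F_\gamma\in\mathcal F^3$ such that*

$$
\mathbf F_\gamma\cdot\mathbf P=q_\gamma\nu_\gamma D^2,\qquad
\nu_\gamma\mathbf F_\gamma\cdot\mathbf P'=q_\gamma\nu_\gamma^2DD'+\frac1{2T_\gamma}, \tag{12}
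$$

*where the polynomials are evaluated at $T_\gamma$, and*

$$
\sum_\gamma\mathbf F_\gamma(\mathbf t)\cdot\boldsymbol\varphi_\gamma(\tilde{\mathbf t})
=\sum_\gamma q_\gamma u_\gamma\otimes u_\gamma+\Theta\Big(\Psi^{L/2}\otimes\Psi^{L/2}-\sum_{z\in\mathcal Z_L}z\otimes z\Big). \tag{13}
$$

*Proof.* Start with $\mathbf F_\gamma=q_\gamma\nu_\gamma\mathbf A(T_\gamma)+\nu_\gamma^{-1}\mathbf B(T_\gamma)$. Its entries lie in $\mathcal F$, by (6) for moving types and because $z^{\pm1}\in\mathcal F$ for the others. It satisfies (12) by (5). A type with $T_\gamma=2$ contributes exactly $q_\gamma u_\gamma\otimes u_\gamma$ to the left side of (13).

For moving types, (5) gives

$$
\begin{aligned}
\mathbf A(T)\cdot\mathbf P(\tilde T)&=D(T)D(\tilde T)+O\big((\tilde T-T)^2\big),\\
\mathbf B(T)\cdot\mathbf P(\tilde T)&=\tfrac12\log(\tilde T/T)+O\big((\tilde T-T)^2\big).
\end{aligned}
$$

The $\mathbf A$ term therefore contributes $u_\gamma\otimes u_\gamma$ modulo $\mathcal N$. Pair the types that differ only in having gain $c\tau_r$ or $c/\tau_r$. The logarithms cancel, so the two $\mathbf B$ terms together contribute an element of $\mathcal N$. By (9), equation (13) now holds modulo $\mathcal N$.

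Adding a function times $\mathbf C(T_\gamma)$ to $\mathbf F_\gamma$ preserves (12). By Lemmas 4.1(ii) and 4.2(ii), every element of $\mathcal N$ is a rational combination of functions

$$
g(t_i)\,\chi(\mathbf t)\,\mathbf C(T_\gamma(\mathbf t))\cdot\boldsymbol\varphi_\gamma(\tilde{\mathbf t}). \tag{14}
$$

Here $\gamma$ has an $r$-gain in $t_i$, the function $g$ is an $r$-monomial, and $\chi$ is a product of monomials in the other variables. By (6), $g\chi\mathbf C(T_\gamma)\in\mathcal F^3$. Adding such terms removes the discrepancy in (13). □

In the next lemma the $u_\gamma,\rho_\gamma$ are independent variables, and $S$ is identified with its image in their space. This is an embedding, because the $u_\gamma$ include the functions $\tau_2(t_i)$.

**Lemma 4.4.** *(i) There are a rational positive definite matrix $Q$ and a real vector $\mathbf y$ such that every point of $S$ is stationary for*

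$$
\mathcal E=\tfrac12(\boldsymbol\varphi-\mathbf y)^\top Q(\boldsymbol\varphi-\mathbf y)+a_*\Big(\sum_\gamma q_\gamma u_\gamma^2\Big)^{1/2}+\sum_\gamma\rho_\gamma.
$$

*(ii) There are finitely many integer vectors $\mathbf c$ such that each $\mathbf c\cdot\boldsymbol\varphi$ is constant on $S$. At each point of $S$, the common kernel of their differentials is the tangent space of $S$.*

*Proof.* Let $\mathcal R\subset\mathcal F$ be spanned by $1$, $\Psi$, $\Psi^{L/2}$, and the functions $(2t_{ab}-t_a-t_b)g$ with $g\in(\mathcal L')^{\otimes I}$. Every element of $\mathcal R$ is constant on $S$. Let $\mathbf b$ be a column of functions forming a basis of $\mathcal F/\mathcal R$. Collect the $\mathbf F_\gamma$ in a vector $\mathbf F$, and write

$$
\boldsymbol\varphi\equiv G_1\mathbf b,\qquad\mathbf F\equiv G_2\mathbf b\pmod{\mathcal R},
$$

with rational matrices $G_1,G_2$. Since $\mathcal Z_L$ spans $\mathcal F$, (13) shows that $K=-G_2^\top G_1$ is symmetric and positive definite for large $\Theta$.

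Let $Q_0$ be the orthogonal projection onto $\ker G_1^\top$, and set

$$
Q=G_2K^{-1}G_2^\top+Q_0.
$$

This matrix is rational and positive semidefinite. A vector in its kernel has the form $G_1\mathbf z$ with $K\mathbf z=0$, so $Q$ is positive definite. Also $QG_1=-G_2$. Hence $\mathbf F+Q\boldsymbol\varphi$ is constant on $S$. Write this constant as $Q\mathbf y$.

By (11), at a point of $S$ we have

$$
d\mathcal E=\sum_\gamma\big(-\mathbf F_\gamma\cdot d\boldsymbol\varphi_\gamma+q_\gamma u_\gamma\,du_\gamma+d\rho_\gamma\big).
$$

In the independent coordinates $(\nu_\gamma,T_\gamma)$, the vanishing of this form is exactly (12). This proves (i).

For (ii), take an integer basis of $\ker G_1^\top$. Each resulting $\mathbf c\cdot\boldsymbol\varphi$ lies in $\mathcal R$. Suppose a variation at $\mathbf t\in S$ annihilates all of them. The induced variation $\dot{\boldsymbol\varphi}$ lies in the range of $G_1$. Thus $\dot{\boldsymbol\varphi}=\xi(\boldsymbol\varphi)$ entrywise, for a linear functional $\xi$ on the real span of $\mathcal F$ that vanishes on $\mathcal R$.

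Each $\dot{\boldsymbol\varphi}_\gamma$ is a combination of $\mathbf P(T_\gamma)$ and $\mathbf P'(T_\gamma)$, so it is orthogonal to $\mathbf C(T_\gamma)$. Applied in the variable $\tilde{\mathbf t}$, the functional $\xi$ therefore annihilates (14), and hence every element of $\mathcal N$. By (8), it factors through the Taylor map onto

$$
\mathbb R[\Delta_i:i\in I]/(\Delta_i^2:i\in I),\qquad\Delta_i=\tilde t_i-t_i.
$$

The real span of $(\mathcal L')^{\otimes I}$ also maps onto this algebra. Hence $\xi$ annihilates the ideal generated by the elements $2\Delta_{ab}-\Delta_a-\Delta_b$. In the quotient, $\Delta_a^2=\Delta_b^2=(\Delta_a+\Delta_b)^2=0$, so all products $\Delta_a\Delta_b$ vanish.

Since $\xi(1)=0$, the functional is a directional derivative along the linear space in (10). Since $\xi(\Psi)=0$, its direction is tangent to $S$. By Lemma 4.1(i), $\dot{\boldsymbol\varphi}$ determines the original variation, which is therefore tangent to $S$. □

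For the moment we give the penalty a total coefficient $\Lambda$ that does not change when samples are added. Write

$$
E^\Lambda=\tfrac12\sum_j(f_{\mathbf w}(\mathbf x^j)-y^j)^2+\Lambda R,
$$

so that each sample carries the coefficient $\Lambda/J$.

**Lemma 4.5.** *Let $N$ be sufficiently large, with all $n_\gamma=Nq_\gamma$ integers. There are a network with $\sum n_\gamma$ hidden neurons, a training set, a number $\Lambda>0$, and an embedding $\iota$ with no vanishing weight group that satisfies (V2) and (V3) for $E^\Lambda$. The induced metric is*

$$
\mathfrak g=N\sum_\gamma q_\gamma\,du_\gamma^2+\sum_\gamma\frac{d\rho_\gamma^2}{a_*^2q_\gamma}. \tag{15}
$$

*Proof. Step 1: the network.* Take as input space the orthogonal sum of the blocks $\{\mathbf x\in\mathbb R^{n_\gamma}:\sum_ix_i=0\}$. Let $\boldsymbol\theta_{\gamma i}$ be the projection of the $i$-th coordinate vector onto block $\gamma$. Put $\kappa_\gamma=a_*\sqrt N q_\gamma\|\boldsymbol\theta_{\gamma1}\|$, and consider weights of the form

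$$
u_{\gamma i}=u_\gamma,\qquad\mathbf v_{\gamma i}=\frac{\rho_\gamma}{\kappa_\gamma}\boldsymbol\theta_{\gamma i},\qquad1\le i\le n_\gamma. \tag{16}
$$

Restricting (16) to $S$ defines $\iota$ and gives (15).

Any given integer combination $\mathbf c\cdot\boldsymbol\varphi$ is the output of (16) at some input, once $N$ is large. To construct it, for $l=2,3,4$ put in block $\gamma$ exactly $|c_{\gamma l}|$ entries $l\operatorname{sgn}c_{\gamma l}$ and $l|c_{\gamma l}|$ entries $-\operatorname{sgn}c_{\gamma l}$. Fill the block with zeros and multiply it by $\kappa_\gamma$.

*Step 2: stationarity.* Rational diagonalization gives a positive integer $d$ and integer vectors $\mathbf c_j$, possibly repeated, with $dQ=\sum_j\mathbf c_j\mathbf c_j^\top$. For each $j$, take an input representing $\mathbf c_j\cdot\boldsymbol\varphi$, with target $\mathbf c_j\cdot\mathbf y$. Include its image under every element of the group $\Gamma$ of coordinate permutations within the blocks. With $\Lambda=d|\Gamma|a_*/\sqrt N$, the restriction of $E^\Lambda$ to (16) is $d|\Gamma|\mathcal E$ wherever all $\rho_\gamma>0$.

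The group $\Gamma$ acts orthogonally on weight space by permuting neurons and input coordinates together. It preserves $E^\Lambda$. Its fixed space is (16), since the stabilizer of neuron $(\gamma,i)$ fixes only the line through $\boldsymbol\theta_{\gamma i}$. At a fixed point, the gradient of an invariant function lies in the fixed space; this is symmetric criticality [14]. Lemma 4.4(i) now gives $\nabla E^\Lambda=0$ on $\iota(S)$. The outputs $\mathbf c_j\cdot\boldsymbol\varphi$ determine $\boldsymbol\varphi$, so (V3) holds.

*Step 3: the normal Hessian.* Call an input *steady* if its output is constant on $\iota(S)$. We claim that a weight variation at a point of $\iota(S)$ is tangent to $\iota(S)$ if it preserves the outputs at all steady inputs to first order.

By oddness of tanh, the input

$$
\mathbf x(b)=b\kappa_\gamma(\boldsymbol\theta_{\gamma i}-\boldsymbol\theta_{\gamma j})+(\boldsymbol\theta_{\gamma'i'}-\boldsymbol\theta_{\gamma'j'})
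$$

is steady for every real $b$ and any four distinct neurons. The variation of its output is

$$
(\dot u_{\gamma i}-\dot u_{\gamma j})\tanh b\rho_\gamma
-u_\gamma\tanh^2(b\rho_\gamma)\,(\dot{\mathbf v}_{\gamma i}+\dot{\mathbf v}_{\gamma j})\cdot\mathbf x(b)
$$

plus an affine function of $b$. The functions $1$, $b$, $\tanh b\rho$, $\tanh^2b\rho$ and $b\tanh^2b\rho$ are linearly independent. Hence $\dot u_{\gamma i}=\dot u_{\gamma j}$, and $\dot{\mathbf v}_{\gamma i}+\dot{\mathbf v}_{\gamma j}$ is orthogonal to both differences in $\mathbf x(b)$. Varying the second pair shows that this sum is a multiple of $\boldsymbol\theta_{\gamma i}+\boldsymbol\theta_{\gamma j}$.

Applying this to the three pairs in $\{i,j,l\}$ puts $\dot{\mathbf v}_{\gamma i}$ in the span of $\boldsymbol\theta_{\gamma i},\boldsymbol\theta_{\gamma j},\boldsymbol\theta_{\gamma l}$. For $n_\gamma\ge6$, any five of the vectors $\boldsymbol\theta_{\gamma i}$ are independent. Two disjoint choices of $\{j,l\}$ therefore show that $\dot{\mathbf v}_{\gamma i}$ is a multiple of $\boldsymbol\theta_{\gamma i}$. By the condition on pairs, the multiple does not depend on $i$. The variation thus lies in (16). Inputs representing the vectors of Lemma 4.4(ii) are also steady, and the claim follows.

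By compactness, finitely many steady inputs suffice at all points of $\iota(\mathbb B)$. Add each of them $W$ times, with its constant output as target. The gradient remains zero on $\iota(S)$, while the Hessian gains $W\sum\nabla f\,\nabla f^\top$. This term is positive definite on the normal spaces, so (V2) holds near $\mathbb B$ for large $W$. □

To recover the prescribed coefficient $\lambda$, put $b=\lambda J/\Lambda$ and rescale:

$$
(\mathbf x^j,y^j,\Lambda/J,\mathbf w)\longmapsto(\mathbf x^j/b,\ by^j,\ \lambda,\ b\mathbf w). \tag{17}
$$

Each sample error is multiplied by $b^2$. The unsmoothed iterations are therefore conjugate, with the same learning rates. If $J$ is made large while $\Lambda$ and $\iota$ stay fixed, (V1) holds after rescaling.

**Lemma 4.6.** *Fix a valley and an order of the samples. Define the drift $X$ by*

$$
\mathfrak g(X,\cdot)=\sum_{i<j}\big\langle\nabla^2E_j\,\nabla E_i,\ d\iota(\cdot)\big\rangle, \tag{18}
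$$

*where $\mathfrak g$ is the induced metric. There are $\mu,C>0$ with the following property. If $\mathbf w$ has position $\mathbf s\in\mathbb B$ and small distance $d$ from the valley, then one cycle with a small rate $\eta$ gives*

$$
d^+\le(1-\mu\eta)d+C\eta^2,\qquad
\|\mathbf s^+-\mathbf s-\eta^2X(\mathbf s)\|\le C(\eta d^2+\eta^2d+\eta^3). \tag{19}
$$

*Proof.* Taylor expansion of the $J$ steps gives

$$
\mathbf w^+=\mathbf w-\eta\nabla E(\mathbf w)+\eta^2\sum_{i<j}\nabla^2E_j(\mathbf w)\nabla E_i(\mathbf w)+O(\eta^3). \tag{20}
$$

Write $\mathbf w=\iota(\mathbf s)+\mathbf n$, and let $\mathcal H$ be the Hessian at $\iota(\mathbf s)$. It annihilates the tangent space, so it preserves the normal space. We have $\nabla E(\mathbf w)=\mathcal H\mathbf n+O(d^2)$. The first estimate follows from (V2) and $d^+\le\|\mathbf w^+-\iota(\mathbf s)\|$.

The position map is constant on normal fibers, so its differential at $\mathbf w$ annihilates $\mathcal H\mathbf n$. Apply this map to (20) and use $\|\mathbf w^+-\mathbf w\|=O(\eta d+\eta^2)$. This gives the second estimate. □

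**Lemma 4.7.** *Given $\varepsilon>0$ and finitely many continuous vector fields on $\mathbb B$, there are a training set with a valley and a constant $c_0>0$ with the following property. For each given field $Y$, some order of the samples has $\|X/c_0-Y\|\le\varepsilon$ on $\mathbb B$.*

*Proof. Step 1: available one-forms.* In the network of Lemma 4.5, consider the inputs

$$
\mathbf x_1=\kappa_\gamma(\boldsymbol\theta_{\gamma1}-\boldsymbol\theta_{\gamma2}),\qquad\mathbf x_2=2\mathbf x_1.
$$

Both have output zero on $\iota(S)$. Let $\mathbf g_1(\mathbf s),\mathbf g_2(\mathbf s)$ be the weight gradients of these outputs. They are normal to $\iota(S)$. Up to a term symmetric in $\mathbf s$ and $\tilde{\mathbf s}$,

$$
\mathbf g_1(\mathbf s)\cdot\mathbf g_2(\tilde{\mathbf s})
=2\tanh\rho_\gamma\tanh2\tilde\rho_\gamma
+8\kappa_\gamma^2u_\gamma\tilde u_\gamma\operatorname{sech}^2\rho_\gamma\operatorname{sech}^22\tilde\rho_\gamma.
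$$

Consequently,

$$
\beta_\gamma:=\mathbf g_1\cdot d\mathbf g_2-\mathbf g_2\cdot d\mathbf g_1
=\big(A_0(\rho_\gamma)+\kappa_\gamma^2u_\gamma^2B_0(\rho_\gamma)\big)\,d\rho_\gamma.
$$

Here $A_0$ is a fixed function, and

$$
B_0(\rho)=16\operatorname{sech}^2\rho\,\operatorname{sech}^22\rho\,(\tanh\rho-2\tanh2\rho)<0.
$$

Two moving types that differ only in the factor $b\in\{1,2\}$ have the same $\rho_\gamma$ and $\kappa_\gamma$. Subtracting their forms shows that $u_\gamma^2B_0(\rho_\gamma)\,d\rho_\gamma$ lies in the span of the $\beta_\gamma$.

Use the gains $3\tau_1(t_i)$, $1\le i\le k$, with $\nu_\gamma=\prod_{a=1}^k\tau_2(t_a)^{e_a}$ and $0\le e_a\le L$. The span then contains every form

$$
\sum_{i=1}^kG_i\big(\tau_2(t_1)^2,\dots,\tau_2(t_k)^2\big)\,\omega_i(\mathbf s)\,ds_i, \tag{21}
$$

where the $G_i$ are polynomials of degree at most $L$. The functions $\omega_i$ vanish nowhere and do not depend on $L,M,N$. By the Weierstrass theorem, these forms become dense among continuous one-forms on $\mathbb B$ as $L\to\infty$.

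*Step 2: the metric.* The Riemannian metric $\mathfrak g_0=\sum_{z\in\mathcal Z_1}dz^2$ does not depend on $L$. Choose $L$ so that each given $Y$ is within $\varepsilon/3$ of $\mathfrak g_0^{-1}\beta_Y$ for a form $\beta_Y$ of the shape (21). By (15), $\mathfrak g/(NM)=\mathfrak g_0+O(1/M)$, uniformly in $N$. Choose $M$ so that

$$
\|NM\,\mathfrak g^{-1}\beta_Y-Y\|\le2\varepsilon/3.
$$

Now fix $N$ and the training set from Lemma 4.5, and write $\beta_Y=\sum_\gamma b_{Y\gamma}\beta_\gamma$.

*Step 3: the order.* For every pair $(Y,\gamma)$, add a batch of $\ell$ copies of each of the samples

$$
(\mathbf x_1,b_{Y\gamma}),\quad(\mathbf x_2,1),\quad(\mathbf x_1,-b_{Y\gamma}),\quad(\mathbf x_2,-1). \tag{22}
$$

Up to a constant, this adds $\ell\big(f_{\mathbf w}(\mathbf x_1)^2+f_{\mathbf w}(\mathbf x_2)^2\big)$ to $E^\Lambda$. It preserves (V2) and (V3).

To select $Y$, present each of its batches as four consecutive strings of length $\ell$, in the order (22). In every other batch, follow each sample immediately by its partner with the opposite target.

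We evaluate (18) as $\ell\to\infty$. The original samples are fixed in number, and the penalty coefficients sum to $\Lambda$. All terms involving an original sample or a penalty therefore total $O(\ell)$.

The loss gradients in a complete batch sum to zero, so there are no loss terms between different batches. The same holds between different consecutive pairs in an unselected batch. Such a batch contributes $O(\ell)$.

In a selected batch, a sample $(\mathbf x_a,y)$ preceding $(\mathbf x_{a'},y')$ contributes $yy'\,\mathbf g_a\cdot d\mathbf g_{a'}$, because $\mathbf g_{a'}$ is normal. The total for the batch is

$$
\ell^2b_{Y\gamma}\beta_\gamma-\ell\big(b_{Y\gamma}^2\,\mathbf g_1\cdot d\mathbf g_1+\mathbf g_2\cdot d\mathbf g_2\big).
$$

Thus $\mathfrak g(X,\cdot)=\ell^2\beta_Y+O(\ell)$. Take $\ell$ large and $c_0=\ell^2/(NM)$. The rescaling (17) leaves $X$ unchanged and gives (V1). □

**Proof of Theorem 3.1.** By summing squares, write $Z=\{G=0\}$ for one rational polynomial $G$. Take $L\ge\deg G$. Then $G(\mathbf s)\in\mathcal F$, so a nonzero integer multiple of it is an integer combination of the entries of $\boldsymbol\varphi$. Apply Lemma 4.5 with $N$ large enough to represent this combination by an input, and add that input with target zero.

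Near $\iota(\mathbb B)$, the old error attains its minimum exactly on $\iota(S)$, by (V2). The new term is nonnegative, and on $\iota(\mathbb B)$ it vanishes exactly on $\iota(Z)$. Hence, near $\iota(Z)$, the new error attains its minimum exactly on $\iota(Z)$.

An analytic function is locally constant on its stationary set, by the Łojasiewicz gradient inequality. There are therefore no other stationary points nearby. Finally, append sufficiently many samples $(\mathbf 0,0)$ and apply (17). □

**Proof of Theorem 3.2.** Apply Lemma 4.7, with accuracy $\varepsilon/4$, to a finite $\varepsilon/4$-net of $\mathcal Y$. For each $Y\in\mathcal Y$, one of finitely many orders then has $\|X/c_0-Y\|\le\varepsilon/2$. Choose the constants in Lemma 4.6 to serve for all these orders.

Let $d_m$ be the distance from $\mathbf w_m$ to the valley. Put $C_1=C/\mu$ and $p_m=\max(d_m-C_1\eta_m,0)$. As long as the positions remain in $\mathbb B$, (19) and (B1) give

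$$
d_m\le\max(d_0,C_1\eta_0),\qquad
p_{m+1}\le(1-\mu\eta_m)p_m+C_1(\eta_m-\eta_{m+1}). \tag{23}
$$

Summing the second inequality yields

$$
\mu\sum_m\eta_mp_m\le d_0+C_1\eta_0. \tag{24}
$$

The position error in (19) is at most $C_2(\eta_m^3+\eta_mp_m)$. Absorb the first part in $\mathbf r_m$, and call the second part $\mathbf e_m$. For small $\mathcal O$ and $\bar\eta$, this gives (4), with $\sum\|\mathbf e_m\|$ as small as we wish.

It remains to keep the positions in $\mathbb B$. By compactness of $\mathcal Y$, there is $\delta_0\in(0,\frac14)$ such that $Y(\mathbf s)\cdot\mathbf s\le-3\varepsilon/2$ for $1-\delta_0\le\|\mathbf s\|\le1$. In this shell, the increment $c_0\eta_m^2(Y+\mathbf r_m)$ does not increase the norm when $\bar\eta$ is small. Hence

$$
\|\mathbf s_{m+1}\|\le1-\delta_0+O(\eta_0^2)+\sum_{l\le m}\|\mathbf e_l\|<1.
$$

Induction completes the proof. □

We record two consequences of (23) and (24). If $\sum\eta_m=\infty$, then $p_m\to0$. If the rate is constant and $\mathbf w_0$ lies on the valley, then $p_m=0$ and $\mathbf e_m=0$ for all $m$.

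**Proof of Theorem 3.3.** We choose a flow that iterates a one-dimensional map, using Branicky's device of two alternating registers [7]. Embed the solid torus $(\mathbb R/\mathbb Z)\times[-2,2]^2$ in the interior of $\frac12\mathbb B\subset\mathbb R^3$. Let $\omega\ge0$ be a smooth function on $\mathbb R/\mathbb Z$, supported in $(0,\frac12)$, with integral $5$. Define $Y$ on the torus by

$$
\dot\vartheta=1,\qquad
\dot{\tilde z}=\omega(\vartheta)(\cos4\pi z-\tilde z),\qquad
\dot z=\omega(\vartheta-\tfrac12)(\tilde z-z).
$$

Extend it smoothly so that $Y(\mathbf s)=-\mathbf s$ near the unit sphere.

A trajectory starting at $\vartheta=0$ with $(z,\tilde z)\in[-\frac32,\frac32]^2$ stays in that square. After one turn, both coordinates are within $6e^{-5}<\frac18$ of the initial value of $\cos4\pi z$.

Apply Theorem 3.2 to $Y$, and interpolate $\mathbf s_m$ linearly in the time $c_0\sum_{l<m}\eta_l^2$. By (4) and Gronwall's inequality, on each time interval of length $2$ the interpolation follows a trajectory of $Y$ up to $O(\varepsilon+c_0\eta_0^2)$. The constant depends only on $Y$. Choose $\varepsilon$, and then $\bar\eta$, sufficiently small.

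Let $\mathcal O'\subset\mathcal O$ be a small open neighborhood of the valley point with $\vartheta=z=\tilde z=0$. Suppose that $\sum\eta_m^2=\infty$. By induction on the turns, the position stays in the torus and completes each turn in time at most $2$. Its values $z_l$ at the ends of successive turns satisfy

$$
|z_{l+1}-\cos4\pi z_l|\le\tfrac14. \tag{25}
$$

In particular, the positions come within $O(\eta_0^2)$ of both sections $\vartheta=0$ and $\vartheta=\frac12$ infinitely often. By (V3), the output vectors of these compact sections are a positive distance apart. Since $\limsup d_m\le C_1\eta_0$, reducing $\bar\eta$ gives the required $\delta$.

Suppose instead that $\sum\eta_m^2<\infty$. Then $\mathbf s_m$ converges by (4). If $\sum\eta_m=\infty$, then $d_m\to0$, so the run converges. If $\sum\eta_m<\infty$, the run has finite length. This proves (i).

For (ii), start on the valley at $\vartheta=\tilde z=0$ and $z=z_0\in[-\frac12,\frac12]$. Then (25) holds and $\mathbf e_m=0$. The lift of $\vartheta$ is therefore strictly increasing, and each $z_l$ depends continuously on $z_0$.

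The function $\cos4\pi z$ maps each of $I_0=[-\frac12,-\frac14]$ and $I_1=[\frac14,\frac12]$ onto $[-1,1]$. Suppose that $z_l$ covers $[-\frac12,\frac12]$ on some interval of initial values. For either $i$, it maps a closed subinterval onto $I_i$. By (25), $z_{l+1}$ covers $[-\frac12,\frac12]$ on that subinterval. Thus all $2^l$ itineraries of length $l$ occur.

The intervals $I_0,I_1$ are separated, and the speed of $\vartheta$ is bounded below. Runs with different itineraries must therefore be a fixed distance apart at some cycle among the first $\lceil2l/(c_0\eta^2)\rceil$. On the closure of the union of these runs, the entropy is at least $\frac12c_0\eta^2\log2$.

Perturbing the data by $\eta^2$ changes (20) by $O(\eta^3)$. The argument uses only (19) and continuity of the cycle map, so it still applies after adjusting the constants. □

**Proof of Theorem 3.4.** We use the following case of Ax's theorem [2]. If $z_1,\dots,z_r$, $r\ge1$, are analytic functions on an interval and are linearly independent over $\mathbb Q$ modulo constants, then

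$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})\ge r+1.
$$

The new error function $E$ is analytic. If its stationary set is not discrete, it contains a nonconstant analytic arc. Along this arc, put $z_{ij}=\mathbf v_i\cdot\mathbf x^j$ and $t_{ij}=\tanh z_{ij}$.

At a stationary point, $\mathbf u$ is the unique minimizer of a strictly convex semialgebraic function determined by the $t_{ij}$. Stationarity also expresses $\mathbf v_i/(\|\mathbf v_i\|^2+\alpha^2)^{1/2}$ as a polynomial in $\mathbf u$ and the $t_{ij}$. This determines $\mathbf v_i$. Thus $\mathbf w$ is a semialgebraic function of the $t_{ij}$. Taking the graph of a semialgebraic function does not increase dimension, so along the arc the weights are algebraic over $\mathbb C(t_{ij})$.

Choose among the $z_{ij}$ a maximal family $z_1,\dots,z_r$ that is independent over $\mathbb Q$ modulo constants. All $t_{ij}$, and hence all $z_{ij}$, are algebraic over $\mathbb C(e^{z_1},\dots,e^{z_r})$. Ax's theorem forces $r=0$. Then the $t_{ij}$ and $\mathbf w$ are constant, a contradiction.

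For the second statement, choose a regular value of $E$ whose sublevel set $\mathcal K$ contains the initial set. This set is compact and contains finitely many stationary points. We may assume that their $3\varepsilon$-balls are disjoint and lie in $\mathcal K$. Let $\mu>0$ bound $\|\nabla E\|$ from below on $\mathcal K$ outside their $\varepsilon/2$-balls. Choose $\varepsilon'<\varepsilon/4$ so that $E$ varies by less than $\mu\varepsilon/32$ on each $2\varepsilon'$-ball.

For small $\bar\eta$, (20) shows that each cycle moves less than $\varepsilon'$. Outside the $\varepsilon'$-balls, it lowers $E$ by at least

$$
\tfrac12\|\nabla E\|\,\|\mathbf w^+-\mathbf w\|\ge\tfrac14\eta_m\|\nabla E\|^2.
$$

The run therefore stays in $\mathcal K$ and visits the $\varepsilon'$-balls infinitely often. If it leaves the surrounding $\varepsilon$-ball between two consecutive visits, it loses at least $\mu\varepsilon/8$ in error. The next stationary value is then lower by at least $\mu\varepsilon/16$. This can happen only finitely often, so the run eventually stays in one $\varepsilon$-ball. □

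## 5. Conclusions

Cyclic Group Lasso training can be chaotic at every small constant learning rate, for a network with one hidden tanh layer and a fixed training set. It stays close to a manifold of local minimizers, so its error is nearly constant and its gradient is small, while its predictions keep changing. The constant-rate problem of [20] thus has a negative answer for unrestricted data. The same example shows that the condition $\tau>\frac12$ for rates of order $m^{-\tau}$ cannot be weakened. A fixed strictly convex smoothing restores convergence up to an error that vanishes with the learning rate.

The training sets constructed here are very large and highly structured, and the results do not say that chaos is common in applications. The minimizers are shown to be local, and the output activation is linear on the range that is used. Whether the same universality holds for global minimizers, or with a tanh output, remains open.
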